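\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\Rpre}{R_{\mathrm{pre}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Short Proofs for Difference-in-differences\\with Nonignorable Missing Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the bounds of Shin (2024) on the treatment effect for always-respondents in a difference-in-differences (DID) design. The usual derivation solves a trimming problem for each possible proportion of always-respondents and then finds the least favorable proportion. I replace both stages by one identity, which expresses the slack in each bound as the expectation of a product whose sign is evident. The argument works with or without monotonicity, covers every integrable outcome distribution, and invokes no earlier trimming result. The same identity also proves Shin's instrumental variable theorem, with a stronger conclusion: the assumptions as stated force the selection bias to be zero, so the corrected estimand equals the complete case DID.
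\end{abstract}

\section{Introduction}

A difference-in-differences (DID) design compares changes in an outcome between treated and control units. When outcomes are missing, the units that enter this comparison may themselves be selected by the treatment. Shin (2024) studies the problem through principal stratification (Frangakis and Rubin 2002). The main result of that paper, its Theorem~2, bounds the average effect for treated units who would respond under either treatment status. Its Theorem~1 identifies the average treatment effect on the treated (ATT) using an instrumental variable (IV) for response.

The bounds descend from the trimming method of Horowitz and Manski (1995), Zhang and Rubin (2003), and Lee (2009). Shin cites the trimming inequality and obtains the proportions of the latent groups from a system of linear constraints. Rathnayake et al.\ (2024) independently derive the same bounds and establish their sharpness, and Viviens (2025) develops a changes-in-changes counterpart. The most economical treatments I know rest on the variational formula of Rockafellar and Uryasev (2000). Semenova (2026, Lemma~D.1) proves this formula for a subgroup of given mass and a general outcome distribution. Semenova, Khandamiryan, and Korobka (2026) use it as the inner stage of a double optimization, whose outer stage ranges over the unknown mass. Without covariates, the outer stage is solved by the smallest feasible mass (Huber and Mellace 2015). The IV result has a separate history. It adapts Dukes, Richardson, and Tchetgen Tchetgen (2022), who build on Tchetgen Tchetgen and Wirth (2017), and it is proved by solving linear equations for the selection bias.

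How much of this machinery do the two theorems need? In this paper, I derive both from one expression for the difference between two subgroup means. For the bounds, I compare the always-respondents directly with a tail of the observed distribution that may have \textit{smaller} mass. A single sign check then does the work of the variational formula, its evaluation at a quantile, and the optimization over the mass. The sign check is borrowed from the classical proof of the lemma of Neyman and Pearson (1933). The simplification comes from applying it after dividing each subgroup by its own mass. For the IV theorem, the same expression turns the selection bias into a covariance and shows that it vanishes, which leaves no equations to solve. I have not seen this last fact noted before.

\section{The Standard Argument}\label{sec:standard}

This section fixes notation and locates the steps that will be removed.

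\subsection{Setup and Notation}

I suppress the unit index. Let $D\in\{0,1\}$ indicate the treated group, and write $\E_d$ and $\PP_d$ for expectation and probability given $D=d$. The pre-treatment outcome $Y_1$ and its response indicator $\Rpre$ are unaffected by treatment (no anticipation). In the post-treatment period, the outcome is $Y_2=Y_2(D)$ and its binary response indicator is $R=R(D)$ (consistency). Define
\[
\Delta=Y_2-Y_1,\qquad r_d=\E_d[R],\qquad g=\E_1[\Rpre]-\E_0[\Rpre].
\]
The always-respondents form the event $A=\{R(1)=R(0)=1\}$, with mass $\pi_d=\PP_d(A)$, which Shin denotes by $\pi_{11}(d)$. Note that $A\subseteq\{R=1\}$. The two estimands are
\[
\text{ATT}=\E_1[Y_2(1)-Y_2(0)],\qquad
\text{ATT-AR}=\E_1[Y_2(1)-Y_2(0)\mid A].
\]
So that all means are defined, outcomes are integrable, and the events conditioned on in each theorem and its assumptions have positive probability.

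Shin allows two ways of handling missing baseline outcomes, and the proofs cover both. One is to take the population to be the units with $\Rpre=1$, in which case $g=0$. The other is to keep all units and assume that $\Delta$ is independent of $\Rpre$ given $(D,R)$. Either way, the distribution $F_d(y)=\PP_d(\Delta\le y\mid R=1)$ is identified.

\subsection{Trimming with an Unknown Proportion}\label{sec:tails}

Fix a group $d$ and a mass $0<m<r_d$. The \textit{upper tail of mass $m$} is an event $T\subseteq\{R=1\}$ with $\PP_d(T)=m$ such that, for a finite cutoff $c$,
\begin{equation}\label{eq:tail}
\Delta\ge c\ \text{ on }T,\qquad \Delta\le c\ \text{ on }\{R=1\}\setminus T.
\end{equation}
To form it, let $c$ be the $1-m/r_d$ quantile of $F_d$, keep all respondents above $c$, and fill any remaining mass with a random fraction of those at $c$. The \textit{lower tail} is defined with both inequalities reversed. For $m=r_d$, both tails consist of all respondents. Let $\ub_d(m)$ and $\lb_d(m)$ be the means of $\Delta$ in the upper and lower tails. At $m=\pi_d$, these are the trimmed means in Shin's Theorem~2.\footnote{I read the expression $f_d(y)\,dy$ in that theorem as $dF_d(y)$. An atom at the cutoff has to be split. For example, suppose half of the respondents have $\Delta=0$ and half have $\Delta=1$, and $A$ contains all of the former and half of the latter. The mean on $A$ is $1/3$, whereas keeping the whole atom at $1$ would give a ``lower bound'' of $1/2$.}

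The standard trimming lemma compares subgroups of \textit{equal} mass, so it places $\E_d[\Delta\mid A]$ between $\lb_d(\pi_d)$ and $\ub_d(\pi_d)$. Without monotonicity, however, $\pi_d$ is generally not identified. Computable bounds then require finding the feasible values of $\pi_d$ and determining how the trimmed means vary over them.

\section{The Proposed Argument}\label{sec:proposed}

Both proofs start from the following identity. For events $B$ and $C$ of positive probability, not necessarily equal, and any constant $c$,
\begin{equation}\label{eq:key}
\E_d[\Delta\mid B]-\E_d[\Delta\mid C]
=\E_d\!\left[\left(\frac{\one_B}{\PP_d(B)}-\frac{\one_C}{\PP_d(C)}\right)(\Delta-c)\right].
\end{equation}
For $c=0$ this is the definition of the two conditional means. The value of $c$ is immaterial because the first factor has mean zero. The theorems below carry the same numbers as in Shin (2024), and neither depends on the other.

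\subsection{Identification of ATT with an Instrument}

Let $Z$ be a binary instrument, and put
\[
a_{dz}=\E_d[\Delta\mid Z=z,R=1],\qquad q_{dz}=\PP_d(R=0\mid Z=z).
\]
The next two conditions are Shin's Assumptions~1 and~4.

\begin{assumption}[Parallel trends]\label{a:pt}
$\E_1[Y_2(0)-Y_1]=\E_0[Y_2(0)-Y_1]$.
\end{assumption}

\begin{assumption}[Instrument for response]\label{a:iv}
For $d=0,1$:
\begin{enumerate}
\item \textbf{Relevance}: $q_{d0}\ne q_{d1}$.
\item \textbf{Equal trends}: $\E_d[\Delta\mid Z=0]=\E_d[\Delta\mid Z=1]$.
\item \textbf{Bias homogeneity}: with $\delta_d=\E_d[\Delta\mid R=1]-\E_d[\Delta\mid R=0]$,
\[
\E_d[\Delta\mid Z=z,R=1]-\E_d[\Delta\mid Z=z,R=0]=\delta_d\qquad\text{for }z=0,1.
\]
\end{enumerate}
\end{assumption}

The bias $\delta_d$ is the slope in a regression of $\Delta$ on $R$. Pooling the two levels of the instrument adds variance to $R$ but adds no covariance with $\Delta$, so it shrinks any nonzero slope. Bias homogeneity says that pooling leaves the slope unchanged. The slope must therefore be zero.

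\begin{theorem}[Identification of ATT]\label{thm:iv}
Under Assumptions~\ref{a:pt} and~\ref{a:iv},
\begin{equation}\label{eq:iv}
\textup{ATT}=\E_1[\Delta\mid R=1]-\E_0[\Delta\mid R=1]+K_1-K_0,
\qquad
K_d=\frac{a_{d1}-a_{d0}}{q_{d0}-q_{d1}}\,(1-r_d).
\end{equation}
Moreover, $\delta_d=K_d=0$ for $d=0,1$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:iv}.
\end{proof}

Equation~\eqref{eq:iv} is Shin's formula. The additional conclusion means that a nonzero estimate of $K_d$ reflects sampling error or a failure of Assumption~\ref{a:iv}. The cause is the requirement that the two conditional biases equal the \textit{pooled} bias. Remark~\ref{r:weak} in the appendix describes what changes without it.

\subsection{Partial Identification of ATT for Always-Respondents}

I now turn to the main result. The conditions are Shin's Assumptions~3, 5, 6, and~7. Shin imposes the first in every principal stratum, but it is needed only on $A$.

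\begin{assumption}[Parallel trends for always-respondents]\label{a:ar}
\[
\E_1[Y_2(0)-Y_1\mid A]=\E_0[Y_2(0)-Y_1\mid A].
\]
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
$R(1)\ge R(0)$.
\end{assumption}

\begin{assumption}[Parallel trends in response]\label{a:resp}
$\E_1[R(0)-\Rpre]=\E_0[R(0)-\Rpre]$.
\end{assumption}

\begin{assumption}[Equal effects on response]\label{a:equal}
$\E_1[R(1)-R(0)]=\E_0[R(1)-R(0)]$.
\end{assumption}

Consider an upper tail whose mass is at most that of the always-respondents. Averaging over this tail instead of over $A$ can only raise the weight on units above the cutoff, and can only lower the weight on units below it. The mean therefore cannot fall. This reasoning does not require knowing the mass of $A$.

\begin{theorem}[Bounds on ATT-AR]\label{thm:bounds}
Under Assumption~\ref{a:ar}, for any masses $0<m_d\le\pi_d$,
\begin{equation}\label{eq:bounds}
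\lb_1(m_1)-\ub_0(m_0)\ \le\ \textup{ATT-AR}\ \le\ \ub_1(m_1)-\lb_0(m_0).
\end{equation}
Suppose that Assumption~\ref{a:resp} also holds.
\begin{enumerate}
\item Under Assumption~\ref{a:mono}, $\pi_1=r_0+g$ and $\pi_0=r_0$, and
\[
\lb_1(\pi_1)-\E_0[\Delta\mid R=1]\ \le\ \textup{ATT-AR}\ \le\ \ub_1(\pi_1)-\E_0[\Delta\mid R=1].
\]
\item Under Assumption~\ref{a:equal} instead, $\pi_d\ge\ell_d$, where
\begin{equation}\label{eq:ell}
\ell_1=r_0+r_1-1+g,\qquad \ell_0=r_0+r_1-1-g.
\end{equation}
Thus \eqref{eq:bounds} holds with $m_d=\pi_d$, and also with the identified mass $m_d=\ell_d$ whenever it is positive.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:bounds}.
\end{proof}

Taking $m_d=\pi_d$ gives both parts of Shin's Theorem~2 as stated. Taking $m_d=\ell_d$ gives the computable form of its second part. If $\ell_d\le0$, one may replace $\lb_d$ and $\ub_d$ by the endpoints, possibly infinite, of the support of $F_d$. These bound $\E_d[\Delta\mid A]$ because every always-respondent responds.

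\section{Numerical Illustration}

The two numbers in \eqref{eq:ell} are all the information about principal strata that the second part of the theorem uses. Table~\ref{tab:check} computes them from the missingness rates of the Afghan survey in Shin (2024, Table~1). After rounding, and replacing the negative entry by zero, they match the lower bounds on $\pi_d$ in Table~3 of that paper. The negative entry is the case in which only the support bounds are available for the treated group.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
Outcome & $r_0$ & $r_1$ & $g$ & $\ell_1$ & $\ell_0$\\
\midrule
Direction of the country & 0.9186 & 0.9172 & $-0.0022$ & 0.8336 & 0.8380\\
President & 0.9817 & 0.9904 & $-0.0018$ & 0.9703 & 0.9739\\
National government & 0.9978 & 0.9886 & $0.0033$ & 0.9897 & 0.9831\\
Local government & 0.8540 & 0.3517 & $-0.5126$ & $-0.3069$ & 0.7183\\
Insurgents & 0.9688 & 0.9766 & $-0.0238$ & 0.9216 & 0.9692\\
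\bottomrule
\end{tabular}
\caption{Response Rates and Guaranteed Masses of Always-Respondents}
\label{tab:check}
\end{table}

\section{Concluding Remarks}

Identity~\eqref{eq:key} reduces the bounds to a sign check and the IV theorem to the law of total covariance. For the bounds, the saving over existing arguments is that known and unknown proportions are handled in the same step. When the proportion is known, that step is the classical Neyman--Pearson comparison, for which I claim no novelty.

Some of the cited papers prove more than Shin's theorem asserts. Sharpness, established by Rathnayake et al.\ (2024), is not part of that theorem and is not addressed here. With covariates, the unknown proportions also determine the weights across covariate cells, and sharp bounds then call for the optimization studied by Semenova, Khandamiryan, and Korobka (2026).

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
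\small
\item Dukes, Oliver, David Richardson, and Eric Tchetgen Tchetgen. 2022. ``Alternative Approaches for Analysing Repeated Measures Data That Are Missing Not at Random.'' arXiv:2207.11561.
\item Frangakis, Constantine E., and Donald B. Rubin. 2002. ``Principal Stratification in Causal Inference.'' \textit{Biometrics} 58(1):21--29.
\item Horowitz, Joel L., and Charles F. Manski. 1995. ``Identification and Robustness with Contaminated and Corrupted Data.'' \textit{Econometrica} 63(2):281--302.
\item Huber, Martin, and Giovanni Mellace. 2015. ``Sharp Bounds on Causal Effects under Sample Selection.'' \textit{Oxford Bulletin of Economics and Statistics} 77(1):129--151.
\item Lee, David S. 2009. ``Training, Wages, and Sample Selection: Estimating Sharp Bounds on Treatment Effects.'' \textit{Review of Economic Studies} 76(3):1071--1102.
\item Neyman, Jerzy, and Egon S. Pearson. 1933. ``On the Problem of the Most Efficient Tests of Statistical Hypotheses.'' \textit{Philosophical Transactions of the Royal Society A} 231:289--337.
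\item Rathnayake, Gayani, Akanksha Negi, Otavio Bartalotti, and Xueyan Zhao. 2024. ``Difference-in-Differences with Sample Selection.'' arXiv:2411.09221, revised February 2026.
\item Rockafellar, R. Tyrrell, and Stanislav Uryasev. 2000. ``Optimization of Conditional Value-at-Risk.'' \textit{Journal of Risk} 2(3):21--41.
\item Semenova, Vira. 2026. ``Point Estimation for Sensitivity Families.'' arXiv:2612.38496.
\item Semenova, Vira, Gevorg Khandamiryan, and Yaroslav Korobka. 2026. ``Efficient Estimation of Sharp Bounds in a Class of Potential Outcomes Models.'' arXiv:2612.38350.
\item Shin, Sooahn. 2024. ``Difference-in-differences Design with Outcomes Missing Not at Random.'' arXiv:2411.18772.
\item Tchetgen Tchetgen, Eric J., and Kathleen E. Wirth. 2017. ``A General Instrumental Variable Framework for Regression Analysis with Outcome Missing Not at Random.'' \textit{Biometrics} 73(4):1123--1131.
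\item Viviens, Javier. 2025. ``Estimating the Intensive Margin Effect in Panel Data Settings.'' arXiv:2502.08614, revised February 2026.
\item Zhang, Junni L., and Donald B. Rubin. 2003. ``Estimation of Causal Effects via Principal Stratification When Some Outcomes Are Truncated by `Death'.'' \textit{Journal of Educational and Behavioral Statistics} 28(4):353--368.
\end{list}

\appendix
\section{Proofs of Section~\ref{sec:proposed}}

\subsection{Proof of Theorem~\ref{thm:iv}}\label{app:iv}

\begin{proof}
Work within group $d$. For $B=\{R=1\}$ and $C=\{R=0\}$, the first factor in \eqref{eq:key} is $(R-r_d)/\Var_d(R)$, so $\Cov_d(\Delta,R)=\delta_d\Var_d(R)$. By bias homogeneity, the same equation holds given $Z$, with the same $\delta_d$. Since $\E_d[\Delta\mid Z]$ is constant, the law of total covariance gives
\[
\delta_d\Var_d(R)=\Cov_d(\Delta,R)=\E_d[\Cov_d(\Delta,R\mid Z)]=\delta_d\,\E_d[\Var_d(R\mid Z)].
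\]
The two coefficients of $\delta_d$ differ by $\Var_d(\E_d[R\mid Z])$, which is positive by relevance. Hence $\delta_d=0$.

Respondents and nonrespondents thus have the same mean, both overall and at each level of $Z$. With equal trends, this gives $a_{d0}=a_{d1}=\E_d[\Delta]=\E_d[\Delta\mid R=1]$, so $K_d=0$. The right side of the formula in \eqref{eq:iv} is therefore $\E_1[\Delta]-\E_0[\Delta]$, which is the ATT by Assumption~\ref{a:pt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

\begin{proof}
Put $\mu_d=\E_d[\Delta\mid A]$. Assumption~\ref{a:ar} says that $\mu_0=\E_1[Y_2(0)-Y_1\mid A]$, so $\text{ATT-AR}=\mu_1-\mu_0$. For \eqref{eq:bounds}, it suffices to show that $\lb_d(m_d)\le\mu_d\le\ub_d(m_d)$.

If $m_d=r_d$, then $A$ and both tails equal $\{R=1\}$ almost surely in group $d$, and the three means coincide. Otherwise, let $T$ be the upper tail of mass $m_d$, with cutoff $c$. By \eqref{eq:key},
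\[
\ub_d(m_d)-\mu_d=\E_d\!\left[\left(\frac{\one_T}{m_d}-\frac{\one_A}{\pi_d}\right)(\Delta-c)\right].
\]
On $T$, both factors are nonnegative, by $m_d\le\pi_d$ and \eqref{eq:tail}. On $A\setminus T$, both are nonpositive, because these units are respondents outside the tail. Elsewhere the first factor is zero. Hence $\mu_d\le\ub_d(m_d)$. For the lower tail, only the sign of the second factor is reversed, so $\lb_d(m_d)\le\mu_d$. This proves \eqref{eq:bounds}.

For the two cases, note that Assumption~\ref{a:resp} reads $\E_1[R(0)]=r_0+g$.
\begin{enumerate}
\item Under Assumption~\ref{a:mono}, $\one_A=R(0)$, so $\pi_1=r_0+g$ and $\pi_0=r_0$. Apply \eqref{eq:bounds} with $m_d=\pi_d$, and use $\lb_0(r_0)=\ub_0(r_0)=\E_0[\Delta\mid R=1]$.
\item Under Assumption~\ref{a:equal}, $\E_0[R(1)]=r_0+r_1-\E_1[R(0)]=r_1-g$. Taking the expectation of $\one_A\ge R(0)+R(1)-1$ in each group (the Fr\'echet inequality) gives $\pi_d\ge\ell_d$.\qedhere
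\end{enumerate}
\end{proof}

\subsection{Remark on Section~\ref{sec:proposed}}

The following remark is not used in either proof.

\begin{remark}[Homogeneity across instrument levels only]\label{r:weak}
\normalfont
Suppose that the two conditional biases in Assumption~\ref{a:iv} share a value $b_d$ that need not equal $\delta_d$. This is the homogeneity condition of Dukes, Richardson, and Tchetgen Tchetgen (2022). The law of total expectation gives $a_{dz}=\E_d[\Delta]+b_dq_{dz}$ for $z=0,1$. As in their paper, the intercept is identified:
\[
\E_d[\Delta]=\frac{q_{d0}a_{d1}-q_{d1}a_{d0}}{q_{d0}-q_{d1}}.
\]
Under Assumption~\ref{a:pt}, the ATT is the difference between the two intercepts.

Formula \eqref{eq:iv}, however, can now fail. In each group, let $Z$ be a fair coin, with $q_{d0}=3/4$ and $q_{d1}=1/4$. Set $R(0)=R(1)$, $Y_1=Y_2(0)=0$, and $Y_2(1)=R-\E[R\mid Z]$. The weaker conditions hold with $b_1=1$ and $b_0=0$, and the ATT is zero. Here $a_{10}=3/4$, $a_{11}=1/4$, $\E_1[\Delta\mid R=1]=3/8$, and $K_1=-1/2$, while the control terms vanish. Thus \eqref{eq:iv} returns $-1/8$.
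\end{remark}

\end{document}
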